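# Sparse risk diversification under nonnegative correlations: exact price and limits of approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Investors often want a portfolio that holds few assets, spreads its risk evenly over them, and has a small variance. We give global guarantees for this task, for long-only portfolios and a positive definite covariance matrix with nonnegative entries. They cover both the marginal risk of Zhu, Li and Sun and the usual Euler risk contribution. First, among portfolios of at most $K$ assets, requiring equal marginal risks on the selected assets raises the minimum variance by a factor of at most $\sum_{i\le K}(\sqrt i-\sqrt{i-1})^2\le 1+\frac14\ln K$, and the first bound is attained. Second, a polynomial-time algorithm approximates the least variance of such a portfolio within a factor $2.54$ for the Euler contribution and $10.13$ for the Zhu–Li–Sun marginal risk. Third, the same algorithm minimizes the maximum marginal risk within a factor $O(\log^2K)$. This exponent is optimal: for $K=n$, the number of available assets, approximation within $(\ln n)^{2-\epsilon}$ is NP-hard. If negative correlations are allowed, both cardinality-constrained problems are NP-hard to approximate within $2^n$.

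**Keywords** Sparse portfolio selection · Marginal risk · Risk parity · Approximation algorithm · Hardness of approximation

## 1 Introduction

The minimum variance portfolio of Markowitz [18] may place most of its risk on a few assets. Spreading the risk over the whole market removes this concentration, but it produces a portfolio that is costly to trade and monitor. A manager therefore has to balance variance, risk concentration and the number of positions.

Zhu, Li and Sun [25] defined the marginal risk of an asset by dividing each covariance term between the two assets in proportion to their variances. They controlled it by branch-and-bound. Dividing each term equally gives the Euler risk contribution. Maillard, Roncalli and Teiletche [17] showed that the portfolio with equal Euler contributions, the risk parity portfolio, has a variance between those of the minimum variance and equally weighted portfolios. Cesarone and Tardella [5] proposed minimizing the largest Euler contribution, and proved that the long-only optimum is a risk parity portfolio on a subset of the assets. A recent convex model [11] trades risk budgets against return, but holds every asset.

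Asset selection makes these problems combinatorial. It has been combined with risk parity through penalties [9], particle swarms [14], greedy search over subsets [4] and mixed-integer programming [3]. Li and Zhang [16], whose paper is our starting point, penalize both the number of positions and the dispersion of the Zhu–Li–Sun marginal risks. They measure diversification by the maximum marginal risk, and their experiments suggest that sparsity, diversification and efficiency are compatible. Their analysis concerns local minimizers. On the negative side, exact selection of an equally weighted portfolio is NP-hard even in a one-factor model with positive loadings [12]. To our knowledge, no earlier work determines the worst-case cost of equal marginal risks under asset selection, or how well these diversification problems can be approximated.

We address both questions for markets with nonnegative correlations, which include all one-factor models with positive loadings. Our contributions are as follows.

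First, we find the exact worst-case price of parity with asset selection (Theorem 2). It grows like $\frac14\ln K$, whereas parity over all $n$ assets can cost a factor close to $n$. We also show that, in an optimal sparse parity portfolio, any fraction $f$ of the selected assets holds at most a fraction $\sqrt f$ of the capital (Theorem 1).

Second, we use this square-root law to obtain a constant-factor approximation of the best sparse parity portfolio (Theorem 3). The algorithm also approximates the smallest maximum marginal risk within $O(\log^2K)$, and it never exceeds the cardinality bound.

Third, we prove that the exponent $2$ cannot be lowered unless $\mathrm P=\mathrm{NP}$ (Theorem 4). For nonnegative correlations, this determines the approximability of the problem of [5], and of the diversification criterion of [16], up to a factor $(\ln n)^{o(1)}$.

Section 2 introduces the models, and Sect. 3 studies their optimal solutions. The algorithm is given in Sect. 4 and the hardness results in Sect. 5. Section 6 treats negative correlations, and Sect. 7 concludes.

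## 2 Preliminaries

There are $n$ assets with a positive definite covariance matrix $\Sigma=(\sigma_{ij})$. A portfolio is a point of $X=\{x\ge0: e^\top x=1\}$, where $e$ is the all-ones vector. We write $V(x)=x^\top\Sigma x$ for every $x\in\mathbb R^n$.

**Definition 1** Fix $d_1,\dots,d_n>0$, and let $\omega_{ij}=d_i/(d_i+d_j)$ and $M=(2\omega_{ij}\sigma_{ij})$. The marginal risk of asset $i$ is

$$MR_i(x)=x_i(Mx)_i=\sigma_{ii}x_i^2+2\sum_{j\ne i}\omega_{ij}\sigma_{ij}x_ix_j .$$

The maximum marginal risk is $\mathrm{MMR}(x)=\max_iMR_i(x)$. A *parity portfolio* is a portfolio whose marginal risks are equal on its support.

The choice $d_i=\sigma_{ii}$ is the *ZLS rule* of [25], used in [16]. The choice $d_i=1$ is the *Euler rule*. The two coincide when all variances are equal. In every case $M+M^\top=2\Sigma$, so $\sum_iMR_i(x)=V(x)$. We put

$$\gamma=4\max_{i,j}\omega_{ij}^2 .$$

Thus $1\le\gamma<4$, with $\gamma=1$ for the Euler rule.

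The logarithmic barrier argument for Euler risk budgets [6, 17, 23] extends to these rules after a symmetrization.

**Lemma 1** *For each nonempty set $S$ of assets, there is exactly one $y^S\ge0$ with support $S$ and $MR_i(y^S)=1$ for all $i\in S$.*

**Proof of Lemma 1** Let $D=\mathrm{diag}(d_i)$. Then $M=DQ$, where

$$Q=\Big(\frac{2\sigma_{ij}}{d_i+d_j}\Big)=2\int_0^\infty \exp(-tD)\,\Sigma\,\exp(-tD)\,dt$$

is symmetric and positive definite. The equations $MR_i(y)=1$, $i\in S$, are the stationarity conditions of

$$\tfrac12y^\top Qy-\sum_{i\in S}d_i^{-1}\ln y_i \tag{1}$$

on the positive orthant of $\mathbb R^S$. This function is strictly convex and tends to $+\infty$ at the boundary and at infinity. Hence it has exactly one stationary point. □

The unique parity portfolio with support $S$ is therefore $\pi^S=y^S/e^\top y^S$, and

$$V(y^S)=|S|,\qquad V(\pi^S)=\frac{|S|}{(e^\top y^S)^2},\qquad \mathrm{MMR}(\pi^S)=\frac{V(\pi^S)}{|S|}. \tag{2}$$

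For $1\le K\le n$, the sparse risk parity and sparse risk bounding models are

$$\begin{aligned}
\text{SRP}\qquad P_K&=\min\{V(x): x\text{ is a parity portfolio},\ \|x\|_0\le K\},\\
\text{SRB}\qquad B_K&=\min\{\mathrm{MMR}(x): x\in X,\ \|x\|_0\le K\}.
\end{aligned}$$

SRP imposes as constraints the two goals that are penalized in [16]. For the Euler rule and $K=n$, SRB is the long-only model of [5]. As benchmarks, let $V_K$ be the least variance of any portfolio with at most $K$ assets, and let $E_K$ be the least variance of an equally weighted one.

**Assumption 1** $\sigma_{ij}\ge0$ for all $i,j$.

Under this assumption, $0\le M\le\sqrt\gamma\,\Sigma$ entrywise.

For a set $T$, let $x(T)=\sum_{i\in T}x_i$, and let $x_T$ agree with $x$ on $T$ and vanish elsewhere. We also write

$$\rho(x)=\sum_i\sqrt{x_i},\qquad a_i=\sqrt i-\sqrt{i-1},\qquad \Lambda_K=\sum_{i=1}^Ka_i^2,\qquad H_K=\sum_{i=1}^K\frac1i .$$

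Since $a_i=\int_{i-1}^i(2\sqrt s)^{-1}ds$, we have $\frac14H_K\le\Lambda_K\le1+\frac14\ln K$. In statements about running time, all data are rational.

## 3 SRP model and theory

This section describes the weights of an optimal SRP portfolio and then compares its variance with the two benchmarks. By (2),

$$e^\top y^S\le\sqrt{|S|/P_K}\qquad\text{whenever }1\le|S|\le K. \tag{3}$$

For the Euler rule, the next lemma is due to Cesarone and Tardella [5]. The proof below does not require $M$ to be symmetric.

**Lemma 2** *Let $u\ge0$ be nonzero, with $MR_i(u)\le1$ for all $i$. Then $e^\top u\le e^\top y^S$ for some nonempty $S\subseteq\mathrm{supp}(u)$.*

**Proof of Lemma 2** Let $F$ be the set of $w\ge0$ with $\mathrm{supp}(w)\subseteq\mathrm{supp}(u)$ and $MR_i(w)\le1$ for all $i$. It is compact, because $V\le n$ on $F$. For $\epsilon>0$, let $x$ maximize $e^\top w+\epsilon\|w\|^2$ over $F$, and let $S=\mathrm{supp}(x)\neq\emptyset$.

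On the positive orthant of $\mathbb R^S$, the constraints can be written as

$$c_i(w)=(Mw)_i-1/w_i\le0,\qquad i\in S.$$

Their Jacobian at $x$ is $M_{SS}+\mathrm{diag}(x_i^{-2})$. Its symmetric part is positive definite, so the constraint gradients are linearly independent. The first- and second-order necessary conditions therefore hold with multipliers $\nu_i\ge0$. In particular, the Hessian of $e^\top w+\epsilon\|w\|^2-\sum_i\nu_ic_i(w)$ at $x$ is negative semidefinite on the subspace orthogonal to the active gradients.

This Hessian equals $2\epsilon I+\mathrm{diag}(2\nu_i/x_i^3)$, which is positive definite. Hence the subspace is $\{0\}$, all $|S|$ constraints are active, and $x=y^S$. It follows that $e^\top u\le e^\top y^S+\epsilon\|y^S\|^2$. There are finitely many sets $S$, so we may let $\epsilon\to0$. □

**Theorem 1** *Suppose that Assumption 1 holds. Let $\pi$ be optimal for SRP, with support $S$ of size $k$. Then*

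$$\pi(T)\le\sqrt{|T|/k}\qquad\text{for all }T\subseteq S.$$

*Moreover, $\rho(\pi)^4\ge\frac{64}{81}k^2$.*

**Proof of Theorem 1** By optimality and (2), $y:=y^S=\sqrt{k/P_K}\,\pi$. Let $T\subseteq S$ be nonempty. Since $M\ge0$, all marginal risks of $y_T$ are at most $1$. Lemma 2 and (3) give $y(T)\le\sqrt{|T|/P_K}$, which is the first claim.

We have $a_1+\dots+a_j=\sqrt j$, so this claim says that $(\pi_i)_{i\in S}$ is majorized by $(a_1,\dots,a_k)/\sqrt k$. Karamata's inequality [19] gives

$$\sum_{i\in S}f(\pi_i)\le\sum_{i=1}^kf(a_i/\sqrt k)\qquad\text{for every convex }f\text{ on }(0,\infty). \tag{4}$$

Take $f(s)=-\sqrt s$, and apply Jensen's inequality to the integral formula for each $a_i$. Then

$$\rho(\pi)\ge k^{-1/4}\sum_{i=1}^k\sqrt{a_i}\ge k^{-1/4}\int_0^k(2\sqrt s)^{-1/2}ds=\frac{2\sqrt2}{3}\sqrt k .$$

Taking fourth powers proves the second claim. □

**Theorem 2** *Suppose that Assumption 1 holds.*

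*(i) For every rule in Definition 1, $V_K\le P_K\le\Lambda_KV_K$. For each $K$, the upper bound is attained by $K$ uncorrelated assets.*

*(ii) For the Euler rule, $P_K\le E_K<2P_K$, and no constant smaller than $2$ works for all $K$.*

**Proof of Theorem 2** (i) The lower bound is clear. Let $x$ attain $v=V_K$. It minimizes the variance in the relative interior of a face of $X$, so $(\Sigma x)_i=v$ on its support. Put $p_i=MR_i(x)$, and number the support as $1,\dots,s$ with $p_1\ge\dots\ge p_s>0$.

Let $k\le s$ and $y=y^{\{1,\dots,k\}}$. Since $My\ge0$,

$$2v\,e^\top y=2y^\top\Sigma x=y^\top Mx+x^\top My\ge\sum_{i\le k}\Big(p_i\frac{y_i}{x_i}+\frac{x_i}{y_i}\Big)\ge2\sum_{i\le k}\sqrt{p_i}.$$

Together with (3), this gives

$$\sum_{i\le k}\sqrt{p_i}\le\frac{v}{\sqrt{P_K}}\sum_{i\le k}a_i,\qquad k=1,\dots,s.$$

Multiply by $\sqrt{p_k}-\sqrt{p_{k+1}}\ge0$, where $p_{s+1}=0$, and sum over $k$. By the Cauchy–Schwarz inequality,

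$$v=\sum_{i\le s}p_i\le\frac{v}{\sqrt{P_K}}\sum_{i\le s}a_i\sqrt{p_i}\le\frac{v}{\sqrt{P_K}}\sqrt{\Lambda_Kv}.$$

Hence $P_K\le\Lambda_Kv$.

For equality, take $\Sigma=\mathrm{diag}(a_1^{-2},\dots,a_K^{-2})$. Then $V_K=1/\Lambda_K$. Also $y^S_i=a_i$ on $S$, so $e^\top y^S\le\sqrt{|S|}$, with equality for $S=\{1\}$. Thus $P_K=1$.

(ii) The inequality $P_K\le E_K$ follows from the ordering in [17], or from Lemma 3 below with $x=e_S$. For the other inequality, use $\pi,S,k,y$ from the proof of Theorem 1. The matrix $(\sigma_{ij}y_iy_j)_{i,j\in S}$ is symmetric and nonnegative, with unit row sums. Therefore

$$k^2E_K\le\sum_{i,j\in S}\sigma_{ij}\le\sum_{i,j\in S}\sigma_{ij}y_iy_j\frac{y_i^{-2}+y_j^{-2}}2=\sum_{i\in S}y_i^{-2}=\frac{P_K}{k}\sum_{i\in S}\pi_i^{-2}.$$

By (4), the right side is at most $P_K\sum_{i\le k}a_i^{-2}$. Since $a_i^{-2}=(\sqrt i+\sqrt{i-1})^2<4i-2$, it is less than $2k^2P_K$.

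Finally, for $\Sigma=\mathrm{diag}(1,\dots,K)$ we have $E_K>1/2$, while $P_K\le K/(\sum_{i\le K}i^{-1/2})^2\to1/4$. □

For $K=100$, part (i) says that parity raises the least attainable volatility by at most 47%. The freedom to discard assets is essential. For $\Sigma=\mathrm{diag}(1,L^2,\dots,L^2)$ we have $V_n\le1$, while the variance of the parity portfolio on all assets tends to $n$ as $L\to\infty$.

## 4 Relaxation and rounding algorithm

By Theorem 2, no algorithm for SRP can stay within a constant factor of $V_K$. We use Theorem 1 to compare directly with $P_K$.

### 4.1 The algorithm for SRP and SRB

For $1\le k\le K$, consider

$$\begin{aligned}
\text{CR}_k\qquad\min\quad&\Psi(x,z)=x^\top\Sigma x+\sum_{i=1}^n\sigma_{ii}\frac{x_i^2}{z_i}-4\sum_{i=1}^n\sqrt{x_iz_i}\\
\text{s.t.}\quad&x\ge0,\quad0\le z\le e,\quad e^\top z=k.
\end{aligned}$$

Here $0/0=0$, and $x_i^2/0=+\infty$ for $x_i>0$. The problem is convex and can be written as a second-order cone program. Its objective is lower semicontinuous and coercive in $x$, so the minimum is attained.

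The second term is a perspective function, as in [10]. Adding a diagonal term at the cost of a factor $2$ is familiar from quadratic scheduling and packing relaxations [15, 22]. Step 2 below is the pipage rounding of Ageev and Sviridenko [1].

---

**Algorithm 1** For each $k=1,\dots,K$:

**Step 1:** Find an optimal solution $(x,z)$ of $\text{CR}_k$. Set $\xi_i=x_i/z_i$ and

$$g(\zeta)=\sum_{i\ne j}\sigma_{ij}\xi_i\xi_j\zeta_i\zeta_j+\sum_i\big(\sigma_{ii}\xi_i^2-4\sqrt{\xi_i}\big)\zeta_i .$$

**Step 2:** Start from $\zeta=z$. While $\zeta$ has two fractional entries, vary them in $[0,1]$ with their sum fixed, and move to the endpoint of this segment with the smaller value of $g$.

**Step 3:** Let $S_k=\mathrm{supp}(\zeta)$. Compute $\pi^{(k)}=\pi^{S_k}$ by minimizing (1) and normalizing.

**Output:** $\pi^{(1)},\dots,\pi^{(K)}$.

---

Each move in Step 2 makes another entry integral. Since $e^\top\zeta=k$ is an integer, a single fractional entry cannot remain. Thus at most $n$ moves are made, and $|S_k|=k$.

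### 4.2 Analysis of the subproblem

The next lemma explains the square roots in $\text{CR}_k$.

**Lemma 3** *Suppose that Assumption 1 holds. If $x\ge0$ is nonzero and $\mathrm{supp}(x)\subseteq S$, then*

$$V(\pi^S)\le\gamma|S|^2\frac{V(x)}{\rho(x)^4}.$$

**Proof of Lemma 3** Let $y=y^S$. Applying the Cauchy–Schwarz inequality at both ends of the following chain, we get

$$\frac{\rho(x)^2}{e^\top y}\le\sum_{i\in S}\frac{x_i}{y_i}=x^\top My\le\sqrt\gamma\,x^\top\Sigma y\le\sqrt{\gamma V(x)|S|}.$$

Square and use (2). □

**Lemma 4** *Suppose that Assumption 1 holds. For every nonzero $u\ge0$ with $\|u\|_0\le k$,*

$$V(\pi^{(k)})\le2\gamma k^2\frac{V(u)}{\rho(u)^4}.$$

**Proof of Lemma 4** For $b,c>0$, differentiation gives

$$\min_{t>0}\big(bt^2-4c\sqrt t\big)=-3(c^4/b)^{1/3}. \tag{5}$$

Let $\Psi^*$ be the optimal value of $\text{CR}_k$, and choose $T\supseteq\mathrm{supp}(u)$ with $|T|=k$. Assumption 1 gives $\sum_i\sigma_{ii}u_i^2\le V(u)$. Hence $\Psi(tu,e_T)\le2t^2V(u)-4\sqrt t\,\rho(u)$, and by (5),

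$$\Psi^*\le-3\Big(\frac{\rho(u)^4}{2V(u)}\Big)^{1/3}<0. \tag{6}$$

At the start of Step 2, $g(z)=\Psi^*-\sum_i\sigma_{ii}x_i^2\le\Psi^*$. Along a segment that varies $\zeta_i$ and $\zeta_j$, the second derivative of $g$ is $-4\sigma_{ij}\xi_i\xi_j\le0$. So no move increases $g$.

For the final binary vector $\zeta$, put $w_i=\xi_i\zeta_i$. Then

$$V(w)-4\rho(w)=g(\zeta)\le\Psi^*<0,$$

so $w\neq0$. By (5), $-3(\rho(w)^4/V(w))^{1/3}\le\Psi^*$. Comparing with (6) gives $V(w)/\rho(w)^4\le2V(u)/\rho(u)^4$. Now apply Lemma 3 to $w$ and $S_k$. □

### 4.3 Global guarantees

**Theorem 3** *Suppose that Assumption 1 holds. The parity portfolios produced by Algorithm 1 have the following properties.*

*(i) $\displaystyle\min_{k\le K}V(\pi^{(k)})\le\tfrac{81}{32}\gamma P_K$.*

*(ii) For every portfolio $u$ with at most $K$ assets, there is a single $k\le\|u\|_0$ such that*

$$V(\pi^{(k)})\le8\gamma H_K\,V(u)\qquad\text{and}\qquad\mathrm{MMR}(\pi^{(k)})\le8\gamma H_K^2\,\mathrm{MMR}(u).$$

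*In particular, $\min_{k\le K}\mathrm{MMR}(\pi^{(k)})\le8\gamma H_K^2B_K$.*

**Proof of Theorem 3** (i) Apply Lemma 4 to an optimal SRP portfolio $\pi$, with $k=\|\pi\|_0$. By Theorem 1, $2\gamma k^2/\rho(\pi)^4\le\frac{81}{32}\gamma$.

(ii) Write $v=V(u)$, $\theta=\mathrm{MMR}(u)$ and $H=H_K$. Number the support so that $u_1\ge\dots\ge u_s>0$, and put $u_{s+1}=0$. Let $W_k=\sum_{i,j\le k}\sigma_{ij}$. Lemma 4 applied to $e_{\{1,\dots,k\}}$, together with (2), gives

$$V(\pi^{(k)})\le\frac{2\gamma W_k}{k^2},\qquad\mathrm{MMR}(\pi^{(k)})\le\frac{2\gamma W_k}{k^3}.$$

It is therefore enough to find $k\le s$ with

$$W_k\le4Hk^2\min\{v,Hk\theta\}. \tag{7}$$

Suppose that (7) fails for every $k\le s$. Let $k_0$ be the number of indices $k\in\{1,\dots,s\}$ with $Hk\theta\le v$.

For $k\le k_0$ we have $W_k>4H^2k^3\theta$. Also

$$u_k^2W_k=u_k^2\sum_{i,j\le k}M_{ij}\le\sum_{i\le k}MR_i(u)\le k\theta.$$

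Thus $u_k<1/(2Hk)$, and $\sum_{k\le k_0}u_k<1/2$.

For $k_0<k\le s$ we have $W_k>4Hk^2v$. Since $u_iu_j\ge u_{\max(i,j)}^2$, summation by parts gives

$$v\ge\sum_{k=1}^sW_k(u_k^2-u_{k+1}^2)\ge4Hv\sum_{k=k_0+1}^sk^2(u_k^2-u_{k+1}^2)\ge4Hv\sum_{k=k_0+1}^sku_k^2 .$$

In the last step, the coefficient of $u_k^2$ is $k^2$ or $2k-1$, and both are at least $k$. The Cauchy–Schwarz inequality now gives $\sum_{k>k_0}u_k\le\sqrt{H/(4H)}=1/2$.

Together the two bounds give $e^\top u<1$, a contradiction. □

**Remark 1** Theorem 3 is stated in exact arithmetic. Optimal solutions of $\text{CR}_k$ satisfy $V(x)\le4\rho(x)$, and (6) gives $\Psi^*\le-3(2\sigma_{11})^{-1/3}$. Standard convex programming therefore finds, in polynomial time, a feasible point of value at most $(1-\epsilon/2)\Psi^*$. The comparisons in Step 2 can be made with total error at most $\epsilon|\Psi^*|/2$. The proof of Lemma 4 then loses only a factor $(1-\epsilon)^{-3}$. The weights of $\pi^{(k)}$ may be irrational, but (1) yields them to any prescribed accuracy. This gives the polynomial-time ratios $2.54$ and $10.13$.

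**Remark 2** Suppose that the expected excess returns $\mu_i$ are positive. Replacing $x_i$ by $\mu_ix_i$ and $\sigma_{ij}$ by $\sigma_{ij}/(\mu_i\mu_j)$, with the same $d_i$, preserves all marginal risks. Hence Theorems 2(i) and 3(i) also hold with variance replaced by the inverse squared Sharpe ratio $V(x)/(\mu^\top x)^2$.

## 5 Hardness of approximation

All markets in this section have equal variances. Thus $M=\Sigma$ under both the ZLS rule and the Euler rule.

**Theorem 4** *For both rules, the following statements hold even for markets with equal variances that satisfy Assumption 1.*

*(i) For every $\epsilon\in(0,2)$, it is NP-hard to approximate $B_n$ within a factor $(\ln n)^{2-\epsilon}$.*

*(ii) For some $\epsilon_0>0$, it is NP-hard to approximate $P_K$ within a factor $1+\epsilon_0$, where $K$ is part of the input.*

### 5.1 A market built from a graph

Let $\alpha(G)$ denote the independence number of a graph $G$. We represent each vertex at $m$ geometrically separated scales. Separation of scales is also used in hardness proofs for pricing [7]. Here it lets one group of assets exclude another through covariances small enough to preserve positive definiteness.

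**Lemma 5** *Let $G$ have $N\ge1$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. Let $m\ge2$ and $R=(2\Delta m^2+1)^2$. There is an explicit market with $n\le2NR^{2m}$ assets, satisfying Assumption 1, $\sigma_{ii}=2$ and $\Sigma\succeq I$, such that*

$$\frac{m\,\alpha(G)}{\sqrt2}\le\frac{B_n^{-1/2}}{R^m}\le m\,\alpha(G)+2N .$$

**Proof of Lemma 5** For each vertex $v$ and each level $\ell\in\{1,\dots,m\}$, create a sector $A_{v\ell}$. It consists of $R^{m-\ell}$ clusters of $R^{2\ell}$ assets each. Thus $|A_{v\ell}|=R^{m+\ell}$ and $n\le2NR^{2m}$. Put $\Sigma=I+\Sigma^0$, where

$$\Sigma^0_{ij}=\begin{cases}1,&i,j\text{ lie in the same cluster, including }i=j,\\ m^2R^{\min(\ell,\ell')-m},&i\in A_{v\ell},\ j\in A_{w\ell'},\ vw\text{ is an edge, and }\ell\ne\ell',\\0,&\text{otherwise.}\end{cases}$$

*Positive definiteness.* For $x\in\mathbb R^n$, set $Y_{v\ell}=R^{(\ell-m)/2}x(A_{v\ell})$. By the Cauchy–Schwarz inequality, the sum of $x(C)^2$ over the clusters $C$ of $A_{v\ell}$ is at least $Y_{v\ell}^2$. Hence

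$$x^\top\Sigma^0x\ge\sum_{v,\ell}Y_{v\ell}^2+\sum_{v,\ell}\ \sum_{w\sim v}\ \sum_{\ell'\ne\ell}m^2R^{-|\ell-\ell'|/2}Y_{v\ell}Y_{w\ell'} .$$

The symmetric matrix of the form on the right has unit diagonal. Its off-diagonal row sums are at most $2\Delta m^2/(\sqrt R-1)=1$. It is therefore positive semidefinite, and $\Sigma\succeq I$.

*Lower bound.* By homogeneity,

$$B_n^{-1/2}=\max\{e^\top x: x\ge0,\ MR_i(x)\le1\text{ for all }i\}. \tag{8}$$

Take a maximum independent set of $G$. For each of its vertices $v$ and each $\ell$, give every asset of $A_{v\ell}$ the weight $R^{-\ell}/\sqrt2$. Give all other assets weight zero. Each held asset has marginal risk $R^{-2\ell}(1+R^{2\ell})/2\le1$. Each of the $m\,\alpha(G)$ held sectors has total weight $R^m/\sqrt2$.

*Upper bound.* Let $x$ be feasible in (8). For a cluster $C$ at level $\ell$,

$$x(C)^2\le\sum_{i\in C}MR_i(x)\le R^{2\ell}.$$

Hence $x(A_{v\ell})\le R^m$ for every sector. If $vw$ is an edge and $\ell<\ell'$, then

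$$m^2R^{\ell-m}x(A_{v\ell})\,x(A_{w\ell'})\le\sum_{i\in A_{v\ell}}MR_i(x)\le R^{m+\ell},$$

so $x(A_{v\ell})\,x(A_{w\ell'})\le(R^m/m)^2$.

Call a sector heavy if its weight exceeds $R^m/m$. The last inequality shows that adjacent vertices cannot have heavy sectors at different levels. The vertices with at least two heavy sectors therefore form an independent set. Each of them carries weight at most $mR^m$, and every other vertex carries at most $2R^m$. Summing proves the upper bound. □

### 5.2 Proof of the hardness theorem

We need hard graphs of small degree, with $m$ almost logarithmic in the input size. They come from two published results.

**Fact 1** [21] For every integer $p\ge1$ and every $\eta>0$, 3SAT has a probabilistically checkable proof system with the following properties. On a formula of size $L$, the polynomial-time verifier uses $O(\log L)$ random bits and nonadaptively reads at most $p^2+2p$ proof bits. For each random string it accepts at most $4^p$ answer patterns. A satisfiable formula has a proof accepted with probability at least $1-\eta$. For an unsatisfiable formula, every proof is accepted with probability at most $2^{-p^2}+\eta$.

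**Fact 2** [2, 13] For every $\lambda>0$ there is an integer $\kappa$ such that, for every $N$, a $\kappa$-regular multigraph on $N$ vertices (an expander) with the following properties can be built in polynomial time. Any two sets of more than $\lambda N$ vertices are joined by an edge. For a set of $\beta N$ vertices, the fraction of $t$-vertex walks that stay in the set is at most $(\beta+\lambda)^t$. If $\beta>6\lambda$, this fraction is at least $(\beta-2\lambda)^t$.

The next lemma combines standard constructions [2, 8, 24]. We include the proof to verify the parameters.

**Lemma 6** *Fix $\delta\in(0,1)$. From a 3SAT formula of sufficiently large size $L$, one can compute in polynomial time integers $\bar N$ and $m=\Theta(\ln L/\ln\ln L)$, and a nonempty graph $G$ with at most $\bar N$ vertices and maximum degree $m^{O(1)}$. If the formula is satisfiable, then $\alpha(G)\ge m^{-\delta}\bar N$. Otherwise $\alpha(G)\le\bar N/m$.*

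**Proof of Lemma 6** Put $q=p^2+2p$, $\eta=2^{-p^2}$ and $\lambda=2^{2-p^2}/(q+1)$. Fix $p$ so large that $2p+2\le\delta(p^2-3)$ and $6\lambda<2^{-2p-1}$. Let $t$ be the largest integer with

$$m:=2^{(p^2-3)t}\le\ln L/\ln\ln L .$$

Whenever the construction reveals that the formula is unsatisfiable, we output a clique on $\bar N=m$ vertices.

Let $r$ be the number of random strings in Fact 1. Form a graph $G_0$ whose vertices are the pairs consisting of a random string and an accepted pattern. It has $N_0\le4^pr$ vertices. If $N_0<r/2$, the formula is unsatisfiable, so assume $N_0\ge r/2$.

Join any two vertices with the same random string. For each proof position $j$, place an expander on the set $U_j$ of vertices that read $j$, and retain those of its edges whose ends assign different values to $j$. The degree of $G_0$ is at most the constant $\Delta_0=4^p+q\kappa$.

If the formula is satisfiable, the vertices that agree with a good proof are independent, so

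$$\alpha(G_0)\ge r/2\ge2^{-2p-1}N_0. \tag{9}$$

Suppose that it is unsatisfiable, and take an independent set. For each $j$, one of the two values is assigned to $j$ by at most $\lambda|U_j|$ members of the set. Deleting these members for all $j$ removes at most $\lambda qN_0$ vertices. The remaining vertices agree with one proof and have distinct random strings. There are at most $2^{1-p^2}r\le2^{2-p^2}N_0$ of them. Hence

$$\alpha(G_0)/N_0+\lambda\le2^{3-p^2}. \tag{10}$$

Now place a new expander on the vertices of $G_0$. It has $\bar N=N_0\kappa^{t-1}$ walks with $t$ vertices. The vertices of $G$ are those walks whose vertex sets are independent in $G_0$. Two walks are adjacent if an edge of $G_0$ joins a vertex of one to a vertex of the other. A vertex of $G_0$ lies on at most $t\kappa^{t-1}$ walks, so $G$ has degree at most $t^2\Delta_0\kappa^{t-1}=m^{O(1)}$.

A set of walks is independent in $G$ exactly when the union of their vertex sets is independent in $G_0$. By Fact 2, (9) gives

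$$\alpha(G)\ge2^{-(2p+2)t}\bar N\ge m^{-\delta}\bar N,$$

while (10) gives $\alpha(G)\le\bar N/m$. In particular, $G$ can be empty only if the formula is unsatisfiable. □

**Proof of Theorem 4** (i) Apply Lemma 6 with $\delta=\epsilon/4$, and then Lemma 5. We have $\ln R=O(\ln m)$ and $m\ln m=O(\ln L)$. Hence $n=L^{O(1)}$, and the market is built in polynomial time.

If the formula is satisfiable, then $B_n^{-1/2}\ge m^{1-\delta}R^m\bar N/\sqrt2$. Otherwise $B_n^{-1/2}\le3R^m\bar N$. The two resulting thresholds for $B_n$ differ by the factor $m^{2-\epsilon/2}/18$. Since $m=\Theta(\ln L/\ln\ln L)$ and $\ln n=O(\ln L)$, this exceeds $(\ln n)^{2-\epsilon}$ for large $L$.

(ii) Use the graph $G_0$ above with $\delta=1/2$, and let $A$ be its adjacency matrix. Put $K=\lceil2^{-2p-1}N_0\rceil$ and $\Sigma=I+A/(\Delta_0+1)$, which is positive definite.

In the satisfiable case, (9) provides $K$ independent vertices. Equal weights on them form a parity portfolio, so $P_K\le1/K$.

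In the other case, (10) gives $\alpha(G_0)\le K/2$. The Motzkin–Straus theorem [20] states that $x^\top(I+A)x\ge1/\alpha(G_0)$ on $X$. Every portfolio with at most $K$ assets has $\|x\|^2\ge1/K$, and hence

$$V(x)=\frac{\Delta_0\|x\|^2+x^\top(I+A)x}{\Delta_0+1}\ge\frac{\Delta_0+2}{\Delta_0+1}\cdot\frac1K .$$

Any positive $\epsilon_0<1/(\Delta_0+1)$ works. □

## 6 Markets with negative correlations

We first show that Assumption 1 cannot simply be removed from Theorem 3.

**Proposition 1** *For general positive definite $\Sigma$, and with $K$ part of the input, both $P_K$ and $B_K$ are NP-hard to approximate within $2^n$. This holds for the ZLS rule and the Euler rule.*

**Proof of Proposition 1** We reduce from the NP-complete problem of covering $3K$ elements by $K$ of $n$ given triples $T_1,\dots,T_n$. Put $b_i=e_{T_i}-e/K\in\mathbb R^{3K}$ and $\Sigma=\eta I+(b_i^\top b_j)$, with $\eta=2^{-n-1}/K$. All variances are equal.

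If a cover exists, equal weights $x$ on it satisfy $\sum_ix_ib_i=0$, so $\Sigma x=\eta x$. Thus $P_K\le\eta/K$ and $B_K\le\eta/K^2$.

Otherwise, the triples held by any portfolio $x$ with at most $K$ assets miss an element. The corresponding coordinate of $\sum_ix_ib_i$ is $-1/K$. Hence $V(x)\ge K^{-2}$ and $\mathrm{MMR}(x)\ge K^{-3}$. Both gaps are at least $1/(\eta K)=2^{n+1}$. □

For the Euler rule, the price of parity nevertheless stays small unless the correlation matrix is extremely close to singular.

**Theorem 5** *Let $\Sigma$ be any positive definite matrix, and let $\lambda_{\min}$ be the smallest eigenvalue of its correlation matrix. For the Euler rule,*

$$P_K\le6\,(1+\log_2K)\Big(1+\ln\frac{K}{\sqrt{\lambda_{\min}}}\Big)V_K .$$

**Proof of Theorem 5** Let $u$ attain $V_K$, and let $S_1$ be its support. Subtract from $u$ the largest multiple of $y^{S_1}$ that leaves a nonnegative vector, and repeat on the support of the remainder. This gives

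$$u=\sum_rt_ry^r,\qquad t_r>0,\quad y^r=y^{S_r},\quad S_1\supsetneq S_2\supsetneq\cdots .$$

Put $k_r=|S_r|$. For $r\ge s$,

$$(y^r)^\top\Sigma y^s=\sum_{i\in S_r}y_i^r/y_i^s>0. \tag{11}$$

For $i\in S_r$ we have $1/y_i^r=(\Sigma y^r)_i\le\sqrt{\sigma_{ii}K}$ and $\lambda_{\min}\sigma_{ii}(y_i^r)^2\le V(y^r)\le K$. So all the numbers $\ln(\sqrt{\sigma_{ii}}\,y_i^r)$ lie in one interval of length $\ell=\ln(K/\sqrt{\lambda_{\min}})$.

Group the indices $r$ by the value of $\lfloor\log_2k_r\rfloor$. Within a group, let $C$ be the smallest set $S_r$, so that $|C|>k_r/2$ throughout the group. Let $\phi_r$ be the mean of $\ln(\sqrt{\sigma_{ii}}\,y_i^r)$ over $i\in C$. Divide the group into at most $1+\ell$ classes, in each of which $\phi_r$ varies by at most $1$. There are at most $J=(1+\log_2K)(1+\ell)$ classes in total.

For $r\ge s$ in the same class, (11) and the arithmetic–geometric mean inequality give

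$$(y^r)^\top\Sigma y^s\ge|C|\exp(\phi_r-\phi_s)\ge\sqrt{k_rk_s}/6 .$$

The terms from different classes are positive by (11). Therefore

$$V_K\ge\frac16\sum_{\text{classes}}\Big(\sum_{r\in\text{class}}t_r\sqrt{k_r}\Big)^2\ge\frac1{6J}\Big(\sum_rt_r\sqrt{k_r}\Big)^2 .$$

Finally, (3) does not use Assumption 1, and it gives $1=e^\top u\le\sum_rt_r\sqrt{k_r/P_K}$. Hence $P_K\le6JV_K$. □

Theorem 5 fails for the ZLS rule. Take two assets with variances $1$ and $4$ and correlation $-1+\lambda$, and let $\lambda\to0$. The portfolio $(2/3,1/3)$ has variance $8\lambda/9$. The matrix $Q$ of Lemma 1 has a positive definite limit, so the vectors $y^S$ stay bounded and $P_2$ stays away from zero. Thus $P_2/V_2$ grows at least like $1/\lambda$.

## 7 Conclusion

For long-only portfolios with nonnegative correlations, equal marginal risks on at most $K$ assets cost a factor of exactly $\Lambda_K$ in variance in the worst case. One convex relaxation for each cardinality, followed by rounding and reweighting, approximates the best such portfolio within a constant factor. It also approximates the least maximum marginal risk within $O(\log^2K)$, and this exponent is optimal unless $\mathrm P=\mathrm{NP}$.

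These are worst-case results for a given covariance matrix, and they do not address estimation error or additional investment constraints. The best constant achievable in polynomial time for SRP remains open.
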